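\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{thmtools,thm-restate}

\newcommand{\T}{\intercal}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\Ahat}{\widehat{A}_{0,n}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\title{\bf False selection rates from pseudo-variables:\\ a proof by rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lasso solution path is easier to use when each of its models is labeled with
a false selection rate. Hu, Laber and Stefanski estimate these rates by
screening the variables, replacing the discarded ones with pseudo-variables,
and refitting. Their main theorem states that, under consistent screening, the
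refit asymptotically reproduces the distribution of the numbers of true and
false selections, uniformly over the path. We prove this theorem from a single
observation: when screening is correct, the refit is the ordinary Lasso applied
to a rotated response, and the rotated response has the same distribution as
the observed one. The argument places no condition on the design and allows
$p\gg n$. It also bounds the error at every sample size by the probability that
screening fails, and this bound is attained.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Penalized regression methods such as the Lasso \citep{tibshirani1996} return a
path of models and leave the analyst to pick one. Aids to this choice include
information criteria \citep{chen2008}, subsampling \citep{meinshausen2010},
artificial variables \citep{wu2007,barber2015}, and direct estimates of false
discovery rates \citep{breheny2019,luo2024}. \citet{hu2018} use artificial
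variables, which they call pseudo-variables, to estimate the false selection
rate (FSR) at every point of the path. The justification is their Theorem~2.2,
and theirs is the only proof of it that we know. That proof expands the Gram
matrix of the new design block by block, derives the normal distribution of the
inner products between the new design and the errors, and then uses the fact
that these quantities determine the Lasso solution. This settles the case in
which the important variables are known. A chain of three asymptotic
comparisons, passing through an expectation conditional on correct screening,
gives the general case.

We give a simpler proof in which the two fits are identified outright. The
definition of the pseudo-variables says that the new design is $H\X$, where
$\X$ is the original design and $H$ is an orthogonal matrix (a rotation, for
short) that fixes the screened variables. Regressing $\Y$ on $H\X$ is the same
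optimization problem as regressing $H^\T\Y$ on $\X$. The rotation that belongs
to the true model fixes the mean of $\Y$, and so preserves its distribution.
The theorem then follows from one inequality. We do not compute the Gram matrix
of the new design or the distribution of any inner products, and we do not
condition on the outcome of screening. The result is also sharper: the $o(1)$
term becomes an explicit and optimal bound.

The ingredients are classical. Rotations that fix a null model are the basis of
rotation tests \citep{langsrud2005}. The closest use of them to ours is in
\citet[Section~3.2]{davies2018}, who move such a rotation from the response to
the regressors in order to reinterpret $p$-values. In disclosure control, it is
known that synthetic data with prescribed means and covariances are rotations
of the real data \citep{ting2008,langsrud2019}. Our last step is the coupling
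inequality \citep{lindvall1992}; \citet{shah2018} argue in a similar way to
calibrate tests based on Lasso residuals. The idea of comparing with
pseudo-variables built from the true model is that of \citet{hu2018}. Our
contribution is to reduce their theorem to these ingredients, and the proof
below is self-contained.

Section~\ref{sec:meth} recalls the estimator and states the results.
Section~\ref{sec:ex} gives two examples that mark their limits, and
Section~\ref{sec:conc} concludes. The proofs are in Section~\ref{sec:proofs}.

\section{Methods}
\label{sec:meth}
\subsection{Setup and notation}
Let $\Y=\X\beta_0+\epsilon$, where the design $\X\in\mathbb{R}^{n\times p}$ is
fixed and $\epsilon\sim\mathrm{Normal}(0,\sigma^2I_n)$ with $\sigma>0$. For a
response $y$, a design $Z$ and $\lambda>0$, write
\[
\widehat\beta_n(\lambda;y,Z)=\arg\min_{\beta\in\mathbb{R}^p}
\Big\{\frac{1}{2n}\|y-Z\beta\|^2+\lambda\sum_{j=1}^p|\beta_j|\Big\}.
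\]
Ties are broken by any fixed measurable rule that sees the data only through
the objective function, for example by taking the minimizer of least Euclidean
norm. For $S\subseteq\{1,\ldots,p\}$, let $\mathcal{N}(S)$ be its size, $\X_S$
the corresponding columns of $\X$, and $P_S$ the orthogonal projection onto
their span, with $P_\emptyset=0$.

The important variables are $A_0=\{j:\beta_{0,j}\neq0\}$. Let
$\widehat I_n(\lambda)$ and $\widehat U_n(\lambda)$ count the nonzero
coordinates of $\widehat\beta_n(\lambda;\Y,\X)$ inside and outside $A_0$,
respectively. The FSR is
\[
p_n(\lambda)=E\big[\widehat U_n(\lambda)/
\max\{\widehat I_n(\lambda)+\widehat U_n(\lambda),1\}\big].
\]

\subsection{Estimating the false selection rate}
The estimator of \citet{hu2018} has three steps.
\begin{itemize}
\item[] Step 1 (Screening): Compute an estimate $\Ahat$ of $A_0$ from
$(\X,\Y)$ by any method, possibly randomized.

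\item[] Step 2 (Pseudo-variable generation): For a set $S$, let
$R=(I_n-P_S)\X_{S^c}$ be the matrix of residuals of the other variables, and
let $k=\mathrm{rank}(\X)-\mathrm{rank}(\X_S)$. Take an $n\times k$ matrix
$V=V(S)$ and a $k\times\mathcal{N}(S^c)$ matrix $\Omega=\Omega(S)$ such that
\begin{equation}
\label{eq:def}
V^\T V=I_k,\qquad P_SV=0,\qquad \Omega^\T\Omega=n^{-1}R^\T R.
\end{equation}
Form $\X_\new(S)$ from $\X$ by replacing the columns $\X_{S^c}$, in their
original positions, with the pseudo-variables
$P_S\X_{S^c}+\sqrt n\,V\Omega$.

\item[] Step 3 (Error rate estimation): Let $\widehat I_n^\new(\lambda)$ and
$\widehat U_n^\new(\lambda)$ count the nonzero coordinates of
$\widehat\beta_n\{\lambda;\Y,\X_\new(\Ahat)\}$ inside and outside $\Ahat$,
respectively, and put
\[
\widehat p_n(\lambda)=\widehat U_n^\new(\lambda)/
\max\{\widehat I_n^\new(\lambda)+\widehat U_n^\new(\lambda),1\}.
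\]
\end{itemize}
The reported estimate is the average of $B$ repetitions
$\widehat p_n^{(1)}(\lambda),\ldots,\widehat p_n^{(B)}(\lambda)$. In
\citet{hu2018}, the matrix $n^{-1}R^\T R=n^{-1}\X_{S^c}^\T(I_n-P_S)\X_{S^c}$
appears with $P_S$ written out, as $Q_{22}-Q_{21}Q_{11}^-Q_{12}$.

As the notation indicates, Step~2 uses the response only through the screened
set. Formally, $V(S)$ and $\Omega(S)$ are functions of $S$, $\X$ and a random
seed $\xi$ that is independent of $\epsilon$. This covers every deterministic
choice, as well as the Haar-distributed choice of
\citet[Section~2.3]{hu2018}. Our first result is a geometric reading of Step~2.

\begin{restatable}{lemma}{rotLemma}
\label{lem:rot}
For any $S$ and any $V,\Omega$ satisfying \eqref{eq:def}, there is an
orthogonal matrix $H$ such that $H\X_S=\X_S$ and $H\X=\X_\new(S)$.
\end{restatable}

The last sentence of the next result is Theorem~2.2 of \citet{hu2018}. Its
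hypothesis, $\Ahat\to A_0$ with probability one, means that almost surely the
two sets agree for all large $n$.

\begin{restatable}{theorem}{mainThm}
\label{thm:main}
For every $n$ and every bounded $g:\mathbb{R}^2\to\mathbb{R}$,
\begin{multline*}
\sup_{\lambda}\Big|E\big[g\{\widehat I_n(\lambda),\widehat U_n(\lambda)\}\big]
-E\big[g\{\widehat I_n^\new(\lambda),\widehat U_n^\new(\lambda)\}\big]\Big|\\
\le(\sup g-\inf g)\,P(\Ahat\neq A_0).
\end{multline*}
In particular, if $\Ahat\to A_0$ with probability one, then the left side is
$o(1)$.
\end{restatable}

The bound allows $p$, $\X$, $\beta_0$ and $\sigma$ to vary freely with $n$. It
also gives finite-sample forms of Corollaries~2.3 and~2.4 of \citet{hu2018}.

\begin{restatable}{corollary}{mainCor}
\label{cor:main}
For every $g:\mathbb{R}^2\to\mathbb{R}$ and $B\ge1$, both
\[
\sup_{\lambda,t}\Big|P\big[g\{\widehat I_n(\lambda),\widehat U_n(\lambda)\}\le t\big]
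-P\big[g\{\widehat I_n^\new(\lambda),\widehat U_n^\new(\lambda)\}\le t\big]\Big|
\]
and
\[
\sup_\lambda\Big|p_n(\lambda)-B^{-1}\sum_{b=1}^B
E\{\widehat p_n^{(b)}(\lambda)\}\Big|
\]
are at most $P(\Ahat\neq A_0)$.
\end{restatable}

\section{Illustrative examples}
\label{sec:ex}
The two examples in this section are not used in the proofs.

\subsection{Screening that keeps too many variables}
The first example shows that the bound in Theorem~\ref{thm:main} is attained.
Let $\X$ have full column rank, and suppose that $\Ahat\supseteq A_0$ always.
By Lemma~\ref{lem:rot}, each $\X_\new(S)$ has full column rank. Given $\xi$,
every least squares coefficient of $\Y$ on $\X$, or on one of the finitely many
$\X_\new(S)$, is normal with positive variance. Almost surely, none of them is
zero. The Lasso tends to least squares as $\lambda\downarrow0$, so both fits
select all $p$ variables once $\lambda$ is small enough. Then
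$\widehat I_n(\lambda)=\mathcal{N}(A_0)$ and
$\widehat I_n^\new(\lambda)=\mathcal{N}(\Ahat)$. For
$g(v,w)=\mathbf{1}\{v=\mathcal{N}(A_0)\}$, bounded convergence shows that the
difference of expectations tends to $P(\Ahat\neq A_0)$ as $\lambda\downarrow0$.

\subsection{Pseudo-variables that look at the response}
The second example shows why Step~2 must be read as using the response only
through $\Ahat$. Let $n\ge3$, $p=2$, $\X^\T\X=nI_2$, $\beta_0=(1,0)^\T$ and
$\Ahat=A_0=\{1\}$. Take $\Omega=1$, and suppose that we were allowed to choose
the unit vector $V$ orthogonal to both $\X_{\{1\}}$ and $\Y$. Both designs have
orthogonal columns, so a column $x$ is selected exactly when
$|x^\T\Y|>n\lambda$. Thus $\widehat U_n^\new(\lambda)=0$ for every $\lambda$,
whereas $P\{\widehat U_n(\lambda)=1\}\to1$ as $\lambda\downarrow0$. The
conclusion of the theorem would fail despite perfect screening.

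\section{Conclusion}
\label{sec:conc}
Replacing the discarded variables with pseudo-variables amounts to rotating the
response about the screened model. This is why the estimator of \citet{hu2018}
is valid for any $p$ and any admissible $V$ and $\Omega$. Uniformity over the
path comes at no cost, because neither the rotation nor the event of correct
screening involves $\lambda$. Like the original theorem, our bound is useful
only when screening is likely to be exactly right. It does not account for the
good performance that \citet{hu2018} report for screening by cross-validation.

\section{Proofs and Technical Details}
\label{sec:proofs}

\rotLemma*
\begin{proof}[Proof of Lemma~\ref{lem:rot}]
Let $L$ be the column space of $\X_S$. By \eqref{eq:def}, for every $u$ the
vectors $Ru$ and $\sqrt n\,V\Omega u$ lie in $L^\perp$ and have the same
length. Hence $Ru\mapsto\sqrt n\,V\Omega u$ is a well-defined linear isometry
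between two subspaces of $L^\perp$. Extend it to an isometry $H$ of $L^\perp$
by completing orthonormal bases, and let $H$ be the identity on $L$. Then $H$
fixes $\X_S$ and sends $\X_{S^c}=P_S\X_{S^c}+R$ to
$P_S\X_{S^c}+\sqrt n\,V\Omega$.
\end{proof}

\mainThm*
\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove the bound for each $\lambda$ conditionally on the seed
$\xi$, and then to average. Since $\xi$ is independent of $\epsilon$, we may
treat it as fixed. Let $H$ be the matrix of Lemma~\ref{lem:rot} for $S=A_0$.
It is nonrandom and fixes $\X\beta_0$, so $H^\T\Y=\X\beta_0+H^\T\epsilon$ has
the same distribution as $\Y$.

Let $f(y)$ be the value of $g\{\widehat I_n(\lambda),\widehat U_n(\lambda)\}$
when the response is $y$, and let
$G=g\{\widehat I_n^\new(\lambda),\widehat U_n^\new(\lambda)\}$. On the event
$\Ahat=A_0$, the new design is $H\X$, and
\[
\|\Y-H\X\beta\|=\|H^\T\Y-\X\beta\|\qquad\text{for all }\beta.
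\]
On this event, therefore, Step~3 computes $\widehat\beta_n(\lambda;H^\T\Y,\X)$,
and $G=f(H^\T\Y)$. Thus
\[
|Ef(\Y)-EG|=\big|E\{f(H^\T\Y)-G\}\big|
\le(\sup g-\inf g)\,P(\Ahat\neq A_0).
\]
If $\Ahat\to A_0$ with probability one, then $P(\Ahat\neq A_0)\to0$ by bounded
convergence.
\end{proof}

\mainCor*
\begin{proof}[Proof of Corollary~\ref{cor:main}]
Apply Theorem~\ref{thm:main} to $\mathbf{1}\{g(v,w)\le t\}$ for each $t$, and
to $w/\max(v+w,1)$ for each repetition. Only the values at $v,w\ge0$ matter,
and these lie in $[0,1]$.
\end{proof}

\begin{remark}
Normality was used only to say that $H^\T\epsilon$ is distributed as
$\epsilon$, so the theorem holds for all spherically symmetric errors. The form
of the penalty was not used, so any fixed penalty for which a minimizer exists
may replace it. Finally, one matrix $H$ serves every $\lambda$, so the same
bound holds when $g$ depends jointly on the counts at any tuning parameters
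$\lambda_{(1)},\ldots,\lambda_{(m)}$.
\end{remark}

\end{document}
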